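# One Shared Noise for Trading Private Range Counting: Near-Optimal Arbitrage Resistance against Informed Buyers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Brokers of Internet of Things (IoT) data sell noisy range counts, and a buyer may combine cheap answers to obtain an expensive one. Existing pricing theory draws the noise of each answer independently and restricts prices until this arbitrage disappears. This paper lets the broker correlate the noise and studies which arbitrage remains. We consider any catalog of one-dimensional ranges with arbitrary prices and root-mean-square error bounds of at least one. Counts are treated as real numbers, and a buyer who aims at error $D$ may know the data in advance to within $\kappa D$. We prove that one data-independent noise has the following property for all ranges, budgets $B\ge1$ and errors $D\ge1$ simultaneously. Either a randomized linear attack reaches error $D$ with budget $B$ against every noise, or, under our noise, no adaptive nonlinear buyer reaches error $D/O(\log^2M)$ with budget $B/O(\kappa^2\log^8M)$. Here $\kappa\ge1$, and $M$ bounds the domain size, $B$ and $\kappa D$. The same noise provides differential privacy for unlimited sales. On $N$ cells, there are catalogs on which data-independent noise must lose a factor $\Omega(\log N)$ in accuracy and catalogs on which independent noise loses $\Omega(\sqrt N)$. For two-dimensional ranges, data-independent noise can be forced to lose $\Omega(N^{1/4})$. The construction is not known to be computationally efficient.**

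***Index Terms*—Range counting, Pricing, Correlated noise, Differential privacy, Metric embedding**

## I. Introduction

Range counts are a common product of IoT data markets. A broker who holds air quality readings, for example, can report how many readings fall between two pollution levels, and can sell each such count at several accuracies. Cai and He [1] proposed a framework for this trade. They asked which prices prevent *arbitrage*, in which a buyer assembles an accurate answer from cheaper ones.

Their analysis, like the general theory of Li et al. [2] and its successors [5], [6], assumes that different answers have independent errors. Averaging then always helps the buyer, and the prices must be chosen to compensate. Independence, however, is a decision of the broker. The system in [1] already answers all queries from one stored sample, so its sampling errors are shared among answers. A broker could share errors on purpose, drawing them once and correlating them so that cheap answers are hard to combine. This raises a more basic question. If the broker sets prices by market value and then designs the noise, which arbitrage can it still not prevent? There are two challenges.

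The first challenge is to identify the attacks that survive every correlation. For a single query there are none, because nested noise makes a bundle no more informative than its best member [7]–[9]. Different ranges, in contrast, satisfy many linear relations. A buyer can add adjacent ranges. He can also buy a few accurate answers at random and use them to correct many cheap ones.

The second challenge is that the best noise depends on the buyer's target. A noise that hides one range may reveal another, and the broker must commit to one noise before it knows who wants what. Superposing a separate noise for each of the $\Theta(N^2)$ ranges over $N$ cells dilutes the protection by a factor of order $N$.

We show that, in one dimension, the targets hardly conflict. One noise gives every range, up to polylogarithmic factors, the protection that a noise designed for that range alone could give. The comparison concerns *informed* buyers, whose prior knowledge of the data is within a factor $\kappa$ of the accuracy they seek. The loss in budget includes a factor $\kappa^2$, so it is polylogarithmic when $\kappa$ is. Throughout, accuracy is promised in mean square and counts are modeled as real numbers. The contributions are as follows.

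- For every catalog with error bounds of at least one, we construct a data-independent noise that defeats all adaptive and nonlinear attacks, except where a randomized linear attack defeats every broker. It loses $O(\log^2M)$ in accuracy and $O(\kappa^2\log^8M)$ in budget, where $M$ bounds the parameters (Theorem 3.5). This is an existence result.
- The answers are jointly differentially private, with a privacy budget that does not grow with the number of sales.
- We extend the catalog to an exactly arbitrage-avoiding pricing function. Up to the same losses, it charges for every product as much as any other broker could make an informed buyer pay (Theorem 4.2).
- We show that data-independent noise must lose a logarithmic factor in accuracy in the worst case. The loss becomes polynomial for independent noise, and also for two-dimensional ranges (Theorem 5.2).

Section II gives the models. Section III constructs the noise, and Section IV derives the prices. Section V proves the lower bounds. Section VI reviews earlier work, and Section VII concludes.

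## II. Problem Formulation

This section describes the broker and the buyers, recalls the privacy tool we need, and states the problem.

### A. System Model

Readings fall into $N$ ordered cells. Let $V=\{0,\dots,N\}$. A *dataset* is a vector $x\in\mathbb R^V$ with $x_0=0$, where $x_v$ counts the readings in the first $v$ cells. As in [2], the data are real numbers, so buyers do not exploit integrality or nonnegativity. The broker holds $x$, and we do not study the cost of collecting it.

A *range* is a pair $r=(u,v)$ with $u<v$. For a scalar or vector function $\phi$ on $V$, write $\nabla\phi(r)=\phi(v)-\phi(u)$. The count of $r$ is then $\nabla x(r)$.

*Definition 2.1:* **Catalog.** A catalog is a finite set $E$ of offers. An offer $e$ has a range $r_e$, an error bound $\sigma_e\ge1$ and a price $c_e\ge0$. We write $\nabla\phi(e)$ for $\nabla\phi(r_e)$, and $c(H)=\sum_{e\in H}c_e$ for $H\subseteq E$.

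Several offers may have the same range. Prices and error bounds need not be related in any way.

*Definition 2.2:* **Broker.** A broker assigns to each dataset $x$ a random vector $y\in\mathbb R^E$ such that
$$\mathbf E\,(y_e-\nabla x(e))^2\le\sigma_e^2\quad\text{for all }e\in E.$$
The vector is drawn once, and whoever buys $e$ receives $y_e$. The broker is *additive* if the law of its noise $(y_e-\nabla x(e))_e$ does not depend on $x$.

With $n$ readings, an offer with $\sigma_e=\alpha n\sqrt{1-\delta}$ is an $(\alpha,\delta)$-range counting in the sense of [1], by Chebyshev's inequality. Answers do not depend on a buyer's identity or purchase history, which he could hide by opening several accounts. All attacks that we construct buy each offer at most once, so they also apply to a broker who draws fresh noise for each sale.

### B. Adversary Model

*Definition 2.3:* **Buyer.** A $(B,\Delta)$-buyer knows how the broker generates answers and holds a *reference* dataset $x^0$ with $\|x-x^0\|_\infty\le\Delta$. He buys offers adaptively, possibly at random, and never spends more than $B$. He then outputs an arbitrary estimate $\hat\gamma$ of a target count $\nabla x(r)$.

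A coalition is one buyer with the pooled budget. The reference models background knowledge, such as last month's statistics, and $\Delta=\infty$ means that there is none.

*Definition 2.4:* **Exposed Range.** A *linear attack* with budget $B$ draws $f\in\mathbb R^E$ from a fixed, finitely supported distribution with $c(\operatorname{supp}f)\le B$. It buys $\operatorname{supp}f$ and outputs
$$\hat\gamma=\nabla x^0(r)+\sum_e f_e\,(y_e-\nabla x^0(e)).$$
The range $r$ is *$(B,\Delta,D)$-exposed* if one such attack has mean-square error less than $D^2$ against every broker, for all $x,x^0$ with $\|x-x^0\|_\infty\le\Delta$.

No broker can protect an exposed range. Equivalently, if some broker keeps every $(B,\Delta)$-buyer from guaranteeing mean-square error below $D^2$, then the range is not exposed. That broker may be tailored to $r$, $B$ and $D$, and its noise may depend on the data.

### C. Differential Privacy

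Two datasets are neighbors if they differ by one reading. A randomized release is $\epsilon$-differentially private if passing to a neighbor changes the probability of any event by a factor of at most $e^\epsilon$ [12].

**Tree Mechanism** [13], [14]. Let $\ell=\lceil\log_2N\rceil+1$. Give each dyadic block of cells an independent Laplace variable of scale $\beta$. Let $\Lambda_v$ be the sum of these variables over the at most $\ell$ blocks that form the first $v$ cells. Then $x+\Lambda$ is $(\ell/\beta)$-differentially private, and $\mathbf{Var}[\nabla\Lambda(r)]\le4\ell\beta^2$ for every range $r$.

### D. Problem Definition

**Input:**

1) A catalog $E$;

2) A bound $M\ge\max\{N+1,10\}$ on the budgets and errors of interest. We write $L=\ln M$.

**Output:**

1) One differentially private additive broker that protects every unexposed range, for all $1\le B\le M$ and $1\le D\le\Delta\le M$, with small losses in $B$ and $D$.

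Below, $C,C_0,C_1,\dots$ denote absolute constants. All Hilbert spaces are real.

## III. Private Range Counting with Shared Noise

Section III-A represents the protection of one range by a function on $V$ together with a certificate, called a mask. Section III-B shows that functions with masks are approximately closed under maximum, which lets us protect all ranges together. Section III-C assembles the broker.

### A. Protecting One Range

For vectors $(\Phi_v)_{v\in V}$ and $(Z_e)_{e\in E}$ in a Hilbert space, define
$$\mathrm{err}_r(f)=\Big\|\nabla\Phi(r)-\sum_e f_e\,(\nabla\Phi(e)-Z_e)\Big\|. \tag{1}$$
Here $\Phi$ stands for the buyer's uncertainty about the data, and $Z$ stands for the noise.

*Lemma 3.1:* If $r$ is not $(B,\Delta,D)$-exposed, there are vectors with $\|\Phi_v\|\le\Delta$ and $\|Z_e\|\le\sigma_e$ such that $\mathrm{err}_r(f)\ge D$ whenever $c(\operatorname{supp}f)\le B$.

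*Proof.* The Gram matrices of families that obey the norm bounds form a compact convex set $\mathcal S$. For each $f$, $\mathrm{err}_r(f)^2$ is a linear function $Q_f$ on $\mathcal S$.

If the lemma fails, the open sets $\{Q_f<D^2\}$ with $c(\operatorname{supp}f)\le B$ cover $\mathcal S$, so finitely many of them do. By the minimax theorem, some distribution on these finitely many $f$ satisfies $\mathbf E_f\,Q_f<D^2$ on all of $\mathcal S$.

Take any broker and any $x,x^0$ with $\|x-x^0\|_\infty\le\Delta$. View $\Phi_v=x_v-x_v^0$ and $Z_e=\nabla x(e)-y_e$ as square-integrable random variables. Their Gram matrix lies in $\mathcal S$, and $Q_f$ is the mean-square error of the attack $f$. Hence $r$ is exposed, a contradiction. □

*Definition 3.1:* **Mask.** A $(B,\tau,\lambda)$-mask for a function $\phi:V\to\mathbb R$ consists of numbers $a_e$ and vectors $\Phi_v,Z_e$ in a Hilbert space, with
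$$\|\Phi_v\|\le\tau,\qquad |a_e|\le\lambda\sigma_e,\qquad\|Z_e\|\le\lambda\sigma_e,$$
and, for every $H\subseteq E$ with $c(H)\le B$, a vector $h_H$ with $\|h_H\|^2\le c(H)/B$ and
$$\nabla\phi(e)+\langle h_H,\nabla\Phi(e)\rangle=a_e+\langle h_H,Z_e\rangle\quad\text{for all }e\in H. \tag{2}$$

Equation (2) says that, after a correction of size at most $\tau$, a shift of the data by $\phi$ looks like noise on the purchased set $H$.

We use three simple properties. Constant functions have the zero mask. Negating $\phi$, adding a constant to it, or lowering $B$ preserves the existence of a mask. Finally, for $0<\theta\le1$,
$$\text{a }(B,\tau,\lambda)\text{-mask yields a }(\theta^2B,\theta\tau,\lambda)\text{-mask}, \tag{3}$$
by replacing $\Phi,Z,h_H$ with $\theta\Phi,\theta Z,h_H/\theta$.

*Lemma 3.2:* If $r$ is not $(B,\Delta,D)$-exposed, some $\phi$ with $\nabla\phi(r)=D$ has a $(B/2,\Delta,1)$-mask.

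*Proof.* Take the vectors of Lemma 3.1. For $c(H)\le B$, let $g_H$ be the vector of least norm in the affine set
$$A_H=\{g:\ \langle g,\nabla\Phi(r)\rangle=D,\ \ \langle g,\nabla\Phi(e)-Z_e\rangle=0\text{ for all }e\in H\}.$$
The vector $\nabla\Phi(r)$ is at distance at least $D$ from the span of $\{\nabla\Phi(e)-Z_e:e\in H\}$. Hence $g_H$ exists and $\|g_H\|\le1$.

Let $H_0$ maximize $\|g_H\|^2-2c(H)/B$ subject to $c(H)\le B$. The maximum is nonnegative, so $c(H_0)\le B/2$. For $c(H)\le B/2$, set $h_H=g_{H_0\cup H}-g_{H_0}$. The vector $g_{H_0\cup H}$ lies in $A_{H_0}$, and $g_{H_0}$ is the projection of the origin onto $A_{H_0}$. By the Pythagorean theorem and the choice of $H_0$,
$$\|h_H\|^2=\|g_{H_0\cup H}\|^2-\|g_{H_0}\|^2\le2c(H)/B.$$
Put $\phi(v)=\langle g_{H_0},\Phi_v\rangle$ and $a_e=\langle g_{H_0},Z_e\rangle$. Then $\nabla\phi(r)=D$ and $|a_e|\le\sigma_e$. Equation (2) holds because $g_{H_0}+h_H\in A_H$. □

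### B. Protecting All Ranges Together

The next lemma is the main step. It merges polynomially many masks while increasing the noise by only a constant factor. We replace the maximum by a soft maximum and expand it in tensor powers, so that the correction remains an inner product. Random shifts ensure that each purchase uses the budget of only $O(L)$ masks.

*Lemma 3.3:* Let $m\le M^2$, $0<\tau\le M$ and $\lambda\ge1$. Suppose that each of $\phi_1,\dots,\phi_m$ has a $(B,\tau,\lambda)$-mask. Then some $\phi$ with
$$\|\phi-\max_i\phi_i\|_\infty\le C_1\tau L^2,\qquad C_1=1400,$$
has a $(B/(12L),\,2\tau,\,4\lambda)$-mask.

*Proof.* Denote the $i$th mask by $a^i,\Phi^i,Z^i,h^i$. Place the masks in mutually orthogonal subspaces of one Hilbert space $\mathcal K$. Set
$$T=100\tau,\qquad W=4LT,\qquad k=\lceil5L\rceil\le6L,\qquad B'=B/(12L).$$

**Part 1: The function.** Draw independent exponential variables $\rho_i$ of mean $W$. Let $I(v)$ be the set of indices $i$ for which $\phi_i(v)+\rho_i$ is within $W$ of the largest such value.

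We bound $|I(v)|$ by an argument from [17]. If $m>k$, condition on which indices have the $k$ largest values at $v$, and on all the other values, the largest of which is $z$. By memorylessness, the top $k$ values are independent, and each equals $\max\{z,\phi_i(v)\}$ plus an exponential variable of mean $W$. If $|I(v)|>k$, all of them are at most $z+W$. Hence
$$\mathbf{Pr}[|I(v)|>k]\le(1-1/e)^k\le M^{-2}.$$
Also $\mathbf{Pr}[\max_i\rho_i>3LW]\le1/M$. Since $|V|\le M$, we can fix shifts with $\rho_i\le3LW$ for all $i$ and $|I(v)|\le k$ for all $v$. Define
$$\phi(v)=T\ln\sum_i e^{(\phi_i(v)+\rho_i)/T},\qquad p_i(v)=e^{(\phi_i(v)+\rho_i-\phi(v))/T}.$$
Then $0\le\phi-\max_i\phi_i\le T\ln m+3LW\le C_1\tau L^2$. The weights $p_i(v)$ sum to one, and
$$\sum_{i\notin I(v)}p_i(v)\le me^{-W/T}\le M^{-2}. \tag{4}$$

**Part 2: The vectors for purchased sets.** Let $c(H)\le B'$. Let $H_i$ consist of the offers in $H$ whose left endpoint $u$ satisfies $i\in I(u)$. Put $h=\sum_ih^i_{H_i}$. Each offer belongs to at most $k$ of the sets $H_i$, so
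$$\|h\|^2\le k\,c(H)/B\le c(H)/(2B')\le1/2.$$
The new mask lives in $\widehat{\mathcal K}=\bigoplus_{j\ge1}\mathcal K^{\otimes j}$. Its vector for $H$ is $\hat h=(h^{\otimes j})_{j\ge1}$, and
$$\|\hat h\|^2=\frac{\|h\|^2}{1-\|h\|^2}\le c(H)/B'.$$

To define the other vectors, let $\mathcal A$ be the space of sequences $G=(G^{(j)})_{j\ge0}$ with $G^{(j)}\in\mathcal K^{\otimes j}$ and finite norm $\|G\|=\sum_j\|G^{(j)}\|$. With the product $(GG')^{(j)}=\sum_{t\le j}G^{(t)}\otimes G'^{(j-t)}$, it is a Banach algebra. Scalars and vectors of $\mathcal K$ are its elements of degree $0$ and $1$. The evaluation
$$G[h]=\sum_{j\ge0}\langle G^{(j)},h^{\otimes j}\rangle$$
is a continuous algebra homomorphism to $\mathbb R$. It therefore commutes with the power series of $\exp G$ and, when $\|G\|<1$, with those of $\ln(1+G)$ and $(1+G)^{-1}$. Writing $G^+=(G^{(j)})_{j\ge1}\in\widehat{\mathcal K}$, we have
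$$G[h]=G^{(0)}+\langle\hat h,G^+\rangle,\qquad |G^{(0)}|\le\|G\|,\qquad\|G^+\|_{\widehat{\mathcal K}}\le\|G\|. \tag{5}$$
The elements of $\mathcal A$ defined below do not depend on $H$. To bound their norms, we use that $e^t-1$ and $-\ln(1-t)$ are at most $1.04t$ for $0\le t\le0.07$.

**Part 3: The vectors for endpoints.** Define
$$S_v=\sum_ip_i(v)\big(\exp(\Phi^i_v/T)-1\big),\qquad X_v=T\ln(1+S_v).$$
Since $\|\Phi_v^i\|/T\le0.01$, we get $\|S_v\|\le0.0104$ and $\|X_v\|\le2\tau$. The element $X_v$ has no constant term. Set $\Phi_v=X_v^+$, and let
$$\phi_i^h(v)=\phi_i(v)+\rho_i+\langle h,\Phi^i_v\rangle,\qquad F^h(v)=T\ln\sum_ie^{\phi_i^h(v)/T}.$$
Evaluating $X_v$ at $h$ gives
$$F^h(v)=\phi(v)+\langle\hat h,\Phi_v\rangle. \tag{6}$$

**Part 4: The vectors for offers.** An offer with $c_e>B'$ never belongs to $H$, and we set $a_e=0$ and $Z_e=0$. For any other offer, applying (2) to the $i$th mask and the set $\{e\}$ gives
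$$|\nabla\phi_i(e)|\le2\lambda\sigma_e+2\tau\quad\text{for every }i. \tag{7}$$

*Case 1: $\lambda\sigma_e\ge\tau$.* Set $a_e=\nabla\phi(e)$ and $Z_e=\nabla\Phi(e)$, so that (2) holds trivially. The soft maximum is 1-Lipschitz in the maximum norm, so (7) gives $|a_e|\le4\lambda\sigma_e$. Also $\|Z_e\|\le4\tau\le4\lambda\sigma_e$.

*Case 2: $\lambda\sigma_e<\tau$.* Let $r_e=(u,v)$ and define
$$P_i=p_i(u)\exp(\Phi_u^i/T)\,(1+S_u)^{-1},\qquad
G_i=\begin{cases}a_e^i+Z_e^i,& i\in I(u),\\ \nabla\phi_i(e)+\nabla\Phi^i(e),& i\notin I(u),\end{cases}$$
$$Y_e=T\ln\Big(1+\sum_iP_i\big(\exp(G_i/T)-1\big)\Big).$$
We have $\|P_i\|\le1.03\,p_i(u)$. For $i\in I(u)$ we have $\|G_i\|\le2\lambda\sigma_e$, and (7) gives $\|G_i\|\le6\tau=0.06T$ for all $i$. The sum inside the logarithm thus has norm at most $1.03\cdot1.04\cdot0.06<0.07$. Using (4),
$$\|Y_e\|\le1.2\sum_ip_i(u)\|G_i\|\le1.2\,(2\lambda\sigma_e+6\tau M^{-2})\le4\lambda\sigma_e,$$
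because $6\tau M^{-2}\le1\le\lambda\sigma_e$. Set $a_e=Y_e^{(0)}$ and $Z_e=Y_e^+$. By (5), they obey the required bounds.

It remains to verify (2) when $e\in H$. We have $G_i[h]=\nabla\phi_i^h(e)$ for every $i$. For $i\notin I(u)$ this is the definition. For $i\in I(u)$ it is equation (2) for the $i$th mask, since $e\in H_i$. Moreover, the numbers $P_i[h]=e^{(\phi_i^h(u)-F^h(u))/T}$ sum to one. Therefore
$$Y_e[h]=T\ln\sum_iP_i[h]\,e^{\nabla\phi_i^h(e)/T}=F^h(v)-F^h(u).$$
By (5) and (6), this is equation (2) for the new mask. □

The distance to a set, in a metric defined by a family of functions, is a minimum of maxima. Lemma 3.3 therefore gives access to the following form of Bourgain's embedding.

**Bourgain's Theorem** [15], [16]. There is a constant $C_0\ge1$ such that every pseudometric $d$ on at most $M$ points admits a probability distribution $(w_A)$ on nonempty subsets $A$ with
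$$\sum_Aw_A\,(d(u,A)-d(v,A))^2\ge\Big(\frac{d(u,v)}{C_0L}\Big)^2\quad\text{for all }u,v.$$

For $b>0$ and $1\le D\le M$, let $\mathcal R(b,D)$ be the set of ranges $r$ for which some $\phi_r$ with $\nabla\phi_r(r)=D$ has a $(b,D,1)$-mask.

*Lemma 3.4:* There is one family of vectors with $\|\Phi_v\|\le2D$ and $\|Z_e\|\le23\sigma_e$ such that
$$\mathrm{err}_r(f)\ge\frac{D}{6C_0L}$$
for every $r\in\mathcal R(b,D)$ and every $f$ with $c(\operatorname{supp}f)\le b/(C_2L^8)$.

*Proof.* We may assume that $\mathcal R(b,D)$ is nonempty. Define
$$d(u,v)=\max_{r\in\mathcal R(b,D)}|\phi_r(u)-\phi_r(v)|,\qquad\tau=\frac{D}{12C_0C_1L^3}.$$
For fixed $u$, the function $d(u,\cdot)$ is the maximum of at most $M^2$ functions $\pm(\phi_r-\phi_r(u))$. By (3), each of them has a $(b\tau^2/D^2,\tau,1)$-mask. Lemma 3.3 gives a function $\psi_u$ within $C_1\tau L^2$ of $d(u,\cdot)$ that has a $(b\tau^2/(12LD^2),2\tau,4)$-mask.

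For a nonempty $A\subseteq V$, apply Lemma 3.3 to the constant $-D$ and the functions $-\psi_u$ with $u\in A$, and negate the result. This gives $\phi_A$ with
$$\big\|\phi_A-\min\{D,d(\cdot,A)\}\big\|_\infty\le3C_1\tau L^2=\frac D{4C_0L}. \tag{8}$$
It has a $(b',4\tau,16)$-mask $a^A,\Phi^A,Z^A,h^A$, where $b'=b\tau^2/(144L^2D^2)=b/(C_2L^8)$. The last equality defines $C_2$.

Apply Bourgain's theorem to the pseudometric $\min\{D,d\}$. The endpoints of any $r\in\mathcal R(b,D)$ are at distance $D$ in it. By (8) and the triangle inequality,
$$\Gamma_r:=\Big(\sum_Aw_A\,\nabla\phi_A(r)^2\Big)^{1/2}\ge\frac D{2C_0L}.$$
Form the orthogonal sums
$$\Phi_v=\bigoplus_A\sqrt{w_A}\,\big(\phi_A(v),\Phi_v^A\big),\qquad Z_e=\bigoplus_A\sqrt{w_A}\,\big(a_e^A,Z_e^A\big).$$
They satisfy $\|\Phi_v\|\le2D$ and $\|Z_e\|\le16\sqrt2\,\sigma_e\le23\sigma_e$.

Given $r$ and $f$, let $H=\operatorname{supp}f$ and
$$g=\bigoplus_A\frac{\sqrt{w_A}\,\nabla\phi_A(r)}{\Gamma_r}\,\big(1,h_H^A\big).$$
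Then $\|g\|\le\sqrt2$. By (2), $g$ is orthogonal to $\nabla\Phi(e)-Z_e$ for every $e\in H$. By the Cauchy–Schwarz inequality,
$$\langle g,\nabla\Phi(r)\rangle\ge\Gamma_r-8\tau\ge\frac D{4C_0L}.$$
Taking the inner product of $g$ with the vector in (1) gives $\mathrm{err}_r(f)\ge D/(4\sqrt2\,C_0L)$. □

### C. The Differentially Private Broker

**The SharedNoise Broker.** A *scale* is a pair $(b,D)$ of integer powers of two with $1/(4M^2)\le b\le M$ and $1\le D\le M$. There are $O(L^2)$ scales. For each scale, take the vectors $\Phi^{b,D},Z^{b,D}$ of Lemma 3.4 and draw a standard Gaussian vector $\mathbf g^{b,D}$ in their finite-dimensional span. For each $j\ge0$, draw tree noise $\Lambda^j$ with $\beta=2^j/(4\sqrt\ell)$. All draws are independent. The answers are
$$y_e=\nabla x(e)+\eta\sum_{(b,D)}\langle\mathbf g^{b,D},Z_e^{b,D}\rangle+\sum_{j\ge0:\,2^j\le\sigma_e}\nabla\Lambda^j(e), \tag{9}$$
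where $\eta=1/(C_3L)$ and $C_3$ is a sufficiently large constant.

*Theorem 3.5:* For every catalog of one-dimensional ranges, SharedNoise is an unbiased additive broker with the following properties.

1) For every $\sigma\ge1$, the joint release of all answers with $\sigma_e\ge\sigma$ is $(8\ell^{3/2}/\sigma)$-differentially private.

2) Let $1\le B\le M$, $1\le D\le\Delta\le M$ and $\kappa=\Delta/D$. Suppose that $r$ is not $(B,\Delta,D)$-exposed. Then, for every reference $x^0$ and every buyer with budget $B/(C\kappa^2L^8)$, there is a real-valued dataset $x$ with $\|x-x^0\|_\infty\le D$ on which
$$\mathbf{Pr}\Big[|\hat\gamma-\nabla x(r)|\le\frac D{CL^2}\Big]\le\frac14.$$

*Proof.*

**Part 1: Accuracy and privacy.** The noise in (9) has mean zero and does not depend on $x$. The Gaussian sum has variance $O(L^2)\,\eta^2(23\sigma_e)^2\le\sigma_e^2/2$. The last sum has variance at most $\sum_{2^j\le\sigma_e}4^j/4\le\sigma_e^2/3$. Hence every error bound is met.

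Let $2^j\le\sigma<2^{j+1}$. All answers with $\sigma_e\ge\sigma$ can be computed from $x+\Lambda^j$ and independent randomness. That vector is $(4\ell^{3/2}/2^j)$-differentially private, which proves 1).

**Part 2: Protection.** Let $D'$ be the largest power of two not exceeding $D$. Let $b$ be the largest power of two not exceeding $B(D'/\Delta)^2/2$. Then $(b,D')$ is a scale, $D'>D/2$ and $b>B/(16\kappa^2)$. The range $r$ is not $(B,\Delta,D')$-exposed, so Lemma 3.2 and (3) give $r\in\mathcal R(b,D')$.

Write $\Phi,Z,\mathbf g$ for the objects of this scale. Choose the dataset at random as
$$x_v=x_v^0+\eta\,\langle\mathbf g',\Phi_v-\Phi_0\rangle,$$
where $\mathbf g'$ is a new independent standard Gaussian vector. Each coordinate has standard deviation at most $4\eta D$, so
$$\mathbf{Pr}[\|x-x^0\|_\infty>D]\le2Me^{-1/(32\eta^2)}\le1/10. \tag{10}$$

Condition on the buyer's coins and on all draws in (9) other than $\mathbf g$. Up to known constants, the target and the answers are
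$$X=\eta\,\langle\mathbf g',\nabla\Phi(r)\rangle,\qquad Y_e=\eta\,\langle\mathbf g',\nabla\Phi(e)\rangle+\eta\,\langle\mathbf g,Z_e\rangle.$$
These variables are jointly Gaussian. For a fixed $H$ with $c(H)\le b/(C_2L^8)$, the conditional variance of $X$ given $Y_H=(Y_e)_{e\in H}$ is
$$\eta^2\min_{\operatorname{supp}f\subseteq H}\Big(\Big\|\nabla\Phi(r)-\sum_ef_e\nabla\Phi(e)\Big\|^2+\Big\|\sum_ef_eZ_e\Big\|^2\Big)\ \ge\ \frac{\eta^2}2\min_{\operatorname{supp}f\subseteq H}\mathrm{err}_r(f)^2.$$
By Lemma 3.4, this is at least $\zeta^2$, where $\zeta=\eta D'/(9C_0L)$.

For $C\ge16C_2$, every set that the buyer can afford is such an $H$. Let $\Omega_H$ be the event that he buys exactly $H$. Although he is adaptive, $\Omega_H$ is determined by $Y_H$: we can run him on $Y_H$ and stop if he asks for an offer outside $H$. On $\Omega_H$, his output is also determined by $Y_H$. A Gaussian variable with standard deviation at least $\zeta$ falls in a given interval of length $\zeta/2$ with probability at most $1/(2\sqrt{2\pi})<1/5$. Hence
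$$\mathbf{Pr}\big[|\hat\gamma-\nabla x(r)|\le\zeta/4\big]\le\sum_H\tfrac15\,\mathbf{Pr}[\Omega_H]=\tfrac15.$$
The same bound holds after the conditioning is removed. By (10), some $x$ within $D$ of $x^0$ has success probability at most $(1/5)/(9/10)<1/4$. Finally, $\zeta/4\ge D/(CL^2)$ for $C\ge72C_0C_3$. □

The protection in 2) holds even if the buyer's reference is accurate to within $D$. In the language of [1], he cannot assemble an $(\alpha,\delta)$-range counting with $\alpha n=D/(CL^2)$ for any $\delta>1/4$.

## IV. Pricing Mechanism

This section turns Theorem 3.5 into prices. We first show that the unavoidable attacks go beyond adding adjacent ranges.

*Example 4.1:* Let $B\le N/2$ be a positive integer and let $S\ge\sqrt B$. Each cell $j$ has a free offer $y_j$ with error bound $S$, and an offer $y'_j$ with price $1$ and error bound $1$. A buyer without background knowledge wants the total count.

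Any fixed purchase within budget $B$ leaves at least $N/2$ cells with only their free answers. A broker who gives all these answers one common error $\pm S$ forces an error of order $NS$. Suppose instead that the buyer picks independent uniform cells $J_1,\dots,J_B$ and outputs
$$\sum_jy_j+\frac NB\sum_{i=1}^B(y'_{J_i}-y_{J_i}).$$
Given the answers, this estimate has mean $\sum_jy'_j$, and its expected conditional variance is at most $N^2(S+1)^2/B$. Its root-mean-square error is therefore at most $N+N(S+1)/\sqrt B\le3NS/\sqrt B$ against every broker.

A *product* is a pair $(r,D)$, meaning an estimate of $\nabla x(r)$ with mean-square error at most $D^2$. For a broker $\mathcal M$, let $\pi_{\mathcal M}(r,D;\Delta)$ be the least $B$ for which some $(B,\Delta)$-buyer obtains this product for all admissible $x$ and $x^0$. It is infinite if there is no such $B$. Otherwise the minimum is attained, because there are finitely many sets of offers. This quantity is what $\mathcal M$ can actually make the buyer pay.

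Let $\mathcal M^*$ be SharedNoise, and define $\pi^*(r,D)=\pi_{\mathcal M^*}(r,D;\infty)$.

*Theorem 4.2:* The pricing function $\pi^*$ has the following properties.

1) We have $\pi^*(r_e,\sigma_e)\le c_e$ for every offer. The broker can sell every product of finite price at $\pi^*$, and this market is arbitrage avoiding: no buyer without background knowledge obtains $(r,D)$ for less than $\pi^*(r,D)$.

2) Let $\mathcal M$ be any broker for the catalog, let $\kappa\ge1$ and let $1\le D\le M/\kappa$. If $\pi_{\mathcal M}(r,D;\kappa D)>1$, then
$$\pi^*\Big(r,\frac D{2CL^2}\Big)\ \ge\ \pi_{\mathcal M^*}\Big(r,\frac D{2CL^2};D\Big)\ \ge\ \frac{\min\{M,\ \pi_{\mathcal M}(r,D;\kappa D)\}}{C\kappa^2L^8}.$$

*Proof.*

**Part 1: Arbitrage avoidance.** Buying $e$ yields $(r_e,\sigma_e)$, which gives the first inequality. For each product, the broker fixes a buyer who attains $\pi^*$, runs him on $y$ with the zero reference, and sells his output. Any strategy that spends at most $B$ on products can then be simulated by spending at most $B$ on offers. If it obtains $(r,D)$, then $B\ge\pi^*(r,D)$ by definition.

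**Part 2: Near-maximality.** The first inequality holds because a buyer may ignore his reference. For the second, let $1\le B<\min\{M,\pi_{\mathcal M}(r,D;\kappa D)\}$. The range $r$ is not $(B,\kappa D,D)$-exposed, since otherwise the linear attack would obtain $(r,D)$ from $\mathcal M$ with budget $B$.

By Theorem 3.5, a buyer of $\mathcal M^*$ with budget $B/(C\kappa^2L^8)$ errs by more than $D/(CL^2)$ with probability at least $3/4$, on some dataset within $D$ of his reference. His mean-square error there exceeds $(D/(2CL^2))^2$. Taking the supremum over $B$ completes the proof. □

The competitor $\mathcal M$ may be chosen separately for each product, while $\mathcal M^*$ is fixed. Thus, up to the stated losses, a price list can be enforced against informed buyers exactly when no linear attack undercuts any of its offers.

## V. Lower Bounds

This section shows that some loss is necessary, and that both correlation and one-dimensionality are essential. The following lemma supplies unexposed ranges.

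*Lemma 5.1:* Let $\xi$ be a dataset with $\|\xi\|_\infty\le D$, $\nabla\xi(r)=D$ and $|\nabla\xi(e)|\le\sigma_e$ for all $e$. Then $r$ is not $(B,D,D)$-exposed for any $B$. Moreover, some unbiased additive broker forces worst-case mean-square error at least $D^2/2$ on every $(B,D)$-buyer of $r$.

*Proof.* Take $x=x^0+\xi$ and the broker that answers $y_e=\nabla x(e)-\nabla\xi(e)$. Every linear attack outputs $\nabla x^0(r)$ and errs by $D$.

Next take the broker with noise $\pm\nabla\xi$, using one fair sign for all offers. On each of the datasets $x^0\pm\xi$, its answers equal those of $x^0$ with probability $1/2$. The two target counts differ by $2D$, so the two mean-square errors sum to at least $D^2$. □

The definitions and Lemma 5.1 extend to a two-dimensional grid. There, ranges are rectangles, $x$ lists the counts of the rectangles anchored at one corner, and $\nabla x(r)$ is the count of $r$.

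*Theorem 5.2:* In each case below, for infinitely many $N$, there are a catalog of free offers on $N$ cells, a number $1\le D\le N^{3/2}$ and a set of ranges that satisfy Lemma 5.1 for this $D$. Under every broker of the stated kind, one of these ranges can be estimated at no cost, on every dataset, with root-mean-square error

1) $O(D/\log N)$, for additive brokers in one dimension;

2) $O(D/\sqrt N)$, for unbiased brokers with independent errors in one dimension;

3) $O(D/N^{1/4})$, for additive brokers in two dimensions.

*Proof.*

**Part 1: Additive brokers.** We adapt the expander argument of [16]. Take a 3-regular graph on $V$ whose Laplacian has spectral gap at least a constant $\nu>0$ [22]. Offer each edge, viewed as a range, with error bound $1$. Let $D=\lfloor\log_2(N+1)\rfloor-4$. By the degree bound, at least half of all ranges $(u,v)$ have graph distance at least $D$. Each of them satisfies Lemma 5.1 with $\xi=\min\{D,\operatorname{dist}(u,\cdot)\}$, shifted so that $\xi_0=0$.

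The buyer takes all offers and computes the least-squares fit $\hat x$. Let $z=\hat x-x$. The vector $(\nabla z(e))_e$ is an orthogonal projection of the noise, so $\mathbf E\sum_e\nabla z(e)^2\le3(N+1)/2$. The spectral gap gives
$$\sum_r\nabla z(r)^2\le\frac{N+1}\nu\sum_e\nabla z(e)^2.$$
The mean-square error, averaged over all ranges, is therefore at most $6/\nu$. Some distant range has mean-square error at most $12/\nu$. For an additive broker, this error does not depend on $x$.

**Part 2: Independent errors.** Offer every range with error bound $1$, and let $D=1$. A range $(u,v)$ satisfies Lemma 5.1 with $\xi$ the indicator of $v$. As in the averaging attack of [11], the buyer estimates $(x_w-x_u)+(x_v-x_w)$ for each of the other $N-1$ points $w$. These estimates use disjoint pairs of offers, so their average has variance at most $2/(N-1)$.

**Part 3: Two dimensions.** Let $A$ be an $m\times m$ Hadamard matrix, and set $S=m^2$ and $D=mS$. The grid has rows $0,\dots,2m$ and $m$ columns, so $N=m(2m+1)$.

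In each column, mark all cells in even rows and some cells in odd rows, and number the marked cells $0,1,2,\dots$ from the top. Going down column $j$, mark the cell in row $2i-1$ or leave it unmarked so that the number $k$ of cell $(2i,j)$ satisfies $(-1)^k=A_{ij}$. The catalog offers:

- each unmarked cell, with error bound $1$;
- each vertical segment from one marked cell to the next, both included, with error bound $1$;
- each cell of row $0$, with error bound $S$.

The targets are the rows $2i$ for $1\le i\le m$. For target $i$, let $\xi$ put $(-1)^kA_{ij}S$ in the $k$th marked cell of column $j$, and zero elsewhere. It changes the offers of the first two kinds by $0$, those of the third kind by $\pm S$, and row $2i$ by $D$. Signs alternate within each column, so it changes every rectangle by at most $D$. Hence Lemma 5.1 applies.

From the offers of the first two kinds, the buyer estimates the sum of two consecutive marked cells with root-mean-square error at most $2$. An alternating sum of these estimates gives the count of $(2i,j)$ minus $A_{ij}$ times the count of $(0,j)$, with error at most $4m$. He adds $A_{ij}$ times the answer for $(0,j)$ and sums over $j$.

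Let $z$ be the noise vector of row $0$. His error on row $2i$ is $(Az)_i$ plus a term of root-mean-square size at most $4m^2=4S$. By orthogonality,
$$\frac1m\sum_i\mathbf E\,(Az)_i^2=\mathbf E\|z\|_2^2\le mS^2.$$
Some target therefore has error at most $5\sqrt m\,S=5D/\sqrt m=O(D/N^{1/4})$. For an additive broker, this holds on every dataset. □

All offers in these catalogs are free, so no loss in budget can compensate for the losses in accuracy.

## VI. Literature Review

**Arbitrage-Avoiding Pricing.** Koutris et al. [3] start from prices set by the seller and charge for an exact query the price of the cheapest set of views that determines it. The definition of $\pi^*$ follows their idea. With exact answers, however, there is no noise to design. Li et al. [2] price noisy linear queries against linear attacks, and Lin and Kifer [4] treat general queries. Cai and He [1] give conditions on prices for $(\alpha,\delta)$-range counting under averaging. Chen et al. [5] characterize prices for Gaussian versions of a model. The recent work of Wu et al. [6] allows general signals and decision problems, and takes separate purchases to be conditionally independent. These works do not optimize the joint law of the errors of different sales.

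**Correlated Private Releases.** Xiao et al. [7] coordinate releases at several privacy levels so that collusion is useless. Gradual release [8], lossless multiple release [9] and multi-tier release [10] obtain similar guarantees under differential privacy, and [9] names data markets as an application. These are the closest precedents for our broker, and the nested privacy noise in (9) follows their approach. Their releases are versions of one statistic, ordered by accuracy. In our setting, different overlapping queries have unrelated prices and accuracies, and the attacker is limited by a budget. Asghar and Kaafar [11] show that fixing the noise of each query does not prevent averaging across related queries. Ghosh et al. [21] find one mechanism that is optimal for every user of a single count. Their objective is the users' utility, whereas ours is protection against every buyer.

**Techniques.** Lemma 3.1 is a minimax argument in the tradition of optimal recovery and affine estimation [20]. The choice of $H_0$ in Lemma 3.2 is an energy-increment argument, related to the conditioning method of [19]. Lemma 3.3 combines the exponential shifts of Miller et al. [17] with tensor-power expansions of the kind used by Krivine [18]. When all offers are free, protecting all ranges together is essentially a Euclidean embedding problem, governed by [15] and [16]. With prices, the noise must handle every affordable set of offers, and an embedding alone does not provide this. Masks and their closure under maximum are, to our knowledge, new.

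## VII. Conclusion

This paper studies a broker who designs the joint noise of all range counts it sells. For one-dimensional ranges, real-valued counts and mean-square error bounds, one private noise removes all arbitrage that any broker could remove against informed buyers. The losses are $O(\log^2M)$ in accuracy and $O(\kappa^2\log^8M)$ in budget. The arbitrage that remains is explained by randomized linear attacks. No data-independent noise has a polylogarithmic guarantee of this kind for all two-dimensional catalogs.

Three questions remain open. Our construction optimizes over exponentially many sets of offers, and we do not have a polynomial-time version. We do not know whether the factor $\kappa^2$, or any loss in budget, is necessary. Finally, for $M$ polynomial in $N$, the best loss in accuracy lies between orders $\log N$ and $\log^2N$.
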